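# ON THE ADAPTIVITY OF THE REDUCTIONS BETWEEN OPTIMIZATION AND SEPARATION

Claude

*Autonomous unpublished manuscript*

Grötschel, Lovász and Schrijver proved that optimization and separation are polynomially equivalent. Their reductions are Turing reductions, so they show weighted fractional colouring to be NP-hard without showing it to be NP-complete. We prove, under a worst-case complexity assumption, that this limitation belongs to the equivalence itself. The assumption holds, for example, if for some $\varepsilon>0$ the numbers $2^n-1$ cannot be factored in time $O(2^{n^\varepsilon})$. We construct a class of independence systems, with a polynomial independence test, whose independence number problem is NP-complete, while its weighted fractional colouring problem is in NP, is NP-hard, and is not NP-complete. Even a small power of the input length does not suffice as the number of rounds of parallel queries. We also prove two unconditional results for set systems given by oracles.

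## 0. Introduction

A standard way to show that a polytope is hard to describe is the following. Let $S$ be a set of $0,1$-vectors with convex hull $P$, and suppose that it is NP-complete to decide whether

$$\max\{c^Tx \mid x\in S\}\geq K. \tag{1}$$

By the theorem of Grötschel, Lovász and Schrijver [1981] (see also Karp and Papadimitriou [1982]), a separation algorithm for $P$ would decide (1). Hence separation is NP-hard. The reduction asks a long sequence of questions, each depending on the earlier answers.

Grötschel, Lovász and Schrijver drew attention to this feature in their Chapter 7. For every class of graphs they obtained Turing reductions between the weighted independence number and the weighted fractional chromatic number. Fractional colouring thereby became an NP-hard member of NP for which no many-one completeness proof was known. For the class of all graphs such a proof follows from the work of Lund and Yannakakis [1994]. Other membership problems, such as that of the cut polytope, are NP-complete by special arguments (Avis and Deza [1991]). One may therefore suspect that the adaptivity is only a defect of the ellipsoid method, and that a better proof of the equivalence would give NP-completeness every time.

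The main purpose of this paper is to show, under the hypothesis (H) of Chapter 1, that there is no such proof. Our counterexample is a class of independence systems, not of graphs. Some hypothesis is needed, since the conclusion implies $\mathrm P\ne\mathrm{NP}$.

Two lines of earlier work are close to ours. Lutz and Mayordomo [1996], Pavan and Selman [2002], and Mandal, Pavan and Venugopalan [2014] constructed, under various hypotheses, Turing complete sets in NP which are not many-one complete. Pavan and Selman excluded truth-table reductions as well, and their hypothesis implies (H). We borrow their plan of making satisfiability accessible only to the holder of a key which has to be learned adaptively. The counting of possible answers is as in the theory of P-selective sets (cf. Toda [1991]). In these constructions one is free to choose the admissible questions. For a polytope every point may be queried, and convexity forces a hidden vertex to influence points far away from it. Moreover, our optimization problem must be NP-complete without the key.

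The second line consists of lower bounds on the number of rounds of oracle algorithms; see Karp, Upfal and Wigderson [1988], Nemirovski [1994], and Chakrabarty, Graur, Jiang and Sidford [2022]. From the first of these papers we take the idea of a hidden partition with graded capacities. Such bounds do not apply to a reduction which can read the description of the polytope and can ask about other polytopes of the class. We hide the partition by a list-decodable code, obtained by concatenating Reed–Solomon and Hadamard codes as in Sudan, Trevisan and Vadhan [2001]. Decoding then serves twice: it recognizes the independent sets, and it extracts from a query everything the questioner can be said to know about the key.

The problems and the main theorem are formulated in Chapter 1. Chapter 2 shows the counting argument in its simplest form: passing from a clutter, given by a minimization oracle, to its blocker may take $\Omega(n/\log n)$ rounds of polynomially many calls. Chapters 3 and 4 contain the main construction. In Chapter 5 we use it to embed an arbitrary Turing reduction into the equivalence, and in Chapter 6 we prove the main theorem.

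## 1. Reductions in few rounds: formulation of the problems and the results

An *independence system* on a finite set $V$ is a collection $\mathcal I$ of subsets of $V$, called independent, which contains all singletons and is closed under taking subsets. Let $\alpha(\mathcal I)$ be the largest size of an independent set, and let $P(\mathcal I)$ be the convex hull of the incidence vectors of the independent sets. We write $x(X)=\sum_{v\in X}x(v)$. For $w\in\mathbf Q_+^V$ the *weighted fractional chromatic number* is

$$\gamma_w^*(\mathcal I)=\min\{\lambda\ge0\mid w\in\lambda P(\mathcal I)\}. \tag{1}$$

A *fractional clique* is a vector $y\geq0$ with $y(X)\le1$ for all $X\in\mathcal I$. These vectors form the anti-blocker of $P(\mathcal I)$, and the maximum of $w^Ty$ over them equals $\gamma_w^*(\mathcal I)$.

We consider classes of independence systems in which every member has a code, from which its ground set can be computed in polynomial time. The class is *recognizable* if, given a code and a set, independence can be decided in polynomial time. With each class we associate two problems.

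(2) *Independence number problem:* given a code of $\mathcal I$ and a number $K$, decide whether $\alpha(\mathcal I)\geq K$.

(3) *Fractional colouring problem:* given a code of $\mathcal I$, a vector $w$ and a number $K$, decide whether $\gamma_w^*(\mathcal I)\le K$.

For a recognizable class both problems are in NP; for (3) one guesses a basic optimal solution of the linear program (1). We use the following two consequences of the ellipsoid method (Grötschel, Lovász and Schrijver [1981, Chapters 3 and 7], [1988, Chapter 6]).

(4) Given a subroutine which finds an independent set of maximum weight, a deterministic algorithm finds $\gamma_w^*(\mathcal I)$ and an optimal fractional clique with polynomially many steps and calls.

(5) For every class, problem (2) is polynomially Turing reducible to problem (3).

As in that paper, *NP-hard* refers to Turing reductions and *NP-complete* to many-one reductions. An oracle algorithm works in *rounds* if in each round it writes down a list of queries and then receives all the answers. Many-one and truth-table reductions use one round. Algorithms are deterministic unless stated otherwise.

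We shall allow an oracle stronger than (3). A *clique oracle* for a class takes any code and any $w$, and returns $\gamma_w^*$ together with an optimal fractional clique of polynomial length. An algorithm using it must be correct for every choice of these cliques.

Our hypothesis is the following.

**(H)** *There are a polynomial $p$, a polynomial-time predicate $\Pi$ and a number $\varepsilon>0$ such that for every $n\ge1$ exactly one string $\sigma_n\in\{0,1\}^{p(n)}$ satisfies $\Pi(1^n,\sigma_n)$, and no algorithm computes $\sigma_n$ for all $n$ in time $O(2^{n^\varepsilon})$.*

We may assume $p(n)\geq1$. Only worst-case hardness is required. The hypothesis holds if, for some $\varepsilon>0$, a unary language in $\mathrm{UP}\cap\mathrm{coUP}$ cannot be decided in time $O(2^{n^\varepsilon})$. A concrete candidate for $\sigma_n$ is the sorted prime factorization of $2^n-1$, padded to a fixed length. It can be checked in polynomial time by Agrawal, Kayal and Saxena [2004].

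**(1.1) Theorem.** *Assume (H). Then there are a recognizable class of independence systems and a number $\delta>0$ with the following properties.*

(i) *The independence number problem is NP-complete. Hence the fractional colouring problem is in NP and is NP-hard.*

(ii) *No algorithm with a clique oracle for the class decides the satisfiability of formulas of length $\ell$ in $O(\ell^\delta)$ rounds and time $O(2^{\ell^\delta})$.*

*In particular, the fractional colouring problem of this class is not NP-complete, even under truth-table reductions.*

This restricts both directions of the equivalence.

**(1.2) Corollary.** *Assume (H). There are a number $\delta'>0$ and two classes of full-dimensional rational polytopes such that strong optimization is not reducible to strong separation in the first class, nor strong separation to strong optimization in the second, by a polynomial algorithm using $O(\ell^{\delta'})$ rounds on inputs of length $\ell$.*

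**Proof.** Take the polytopes $P(\mathcal I)$ of Theorem (1.1), and their anti-blockers. After the trivial treatment of negative coordinates, one call of a clique oracle solves separation for $P(\mathcal I)$, and also optimization over its anti-blocker. On the other hand, for an integer $K\ge2$, problem (2) is decided by one optimization over $P(\mathcal I)$. It is also decided by testing whether the vector with all entries $1/(K-1)$ is in the anti-blocker. So for small $\delta'$ either reduction, composed with the many-one reduction of (i), would contradict (ii). ∎

## 2. Paths and cuts

Theorem (4.1) of Grötschel, Lovász and Schrijver [1981] turns a minimization algorithm for a clutter with the $\mathbf Q_+$-max flow-min cut property into one for its blocker. We show that, as an oracle reduction, it needs an almost linear number of rounds, already for paths and cuts. No hypothesis is used in this chapter. Throughout the paper $s[i]$ denotes the prefix of length $i$ of a string $s$.

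For $s\in\{0,1\}^n$ form a network with source $v_0$, further nodes $v_1,\dots,v_n$, and sink $t$. Its $2n+1$ arcs carry the names $f$ and $(i,b)$, where $1\le i\le n$ and $b\in\{0,1\}$. The arc $(i,s_i)$ goes from $v_{i-1}$ to $v_i$, the arc $(i,1-s_i)$ from $v_{i-1}$ to $t$, and $f$ from $v_n$ to $t$. The string $s$ is unknown. An oracle, given nonnegative weights on the names, returns a shortest source-sink path.

**(2.1) Theorem.** *Let $n\geq6$. Suppose that a randomized algorithm, making $r$ rounds of at most $Q$ oracle calls, finds the minimum capacity of a cut with probability at least $2/3$, for every $s$, every such oracle and all integer capacities between $0$ and $2^n$. Then $r\geq n/\log_2(nQ+1)$.*

**Proof.** Give the arcs $(i,b)$ with $i<n$ capacity $2^{n-i}$, the arc $(n,b)$ capacity $b$, and $f$ capacity $0$. The arcs entering $t$ form a cut of capacity $2^n-1-s_n$. Every other minimal cut consists of an arc $(j,s_j)$ and the arcs $(i,1-s_i)$ with $i\le j$, and has capacity at least $2^n-1$. So the algorithm determines $s_n$. Fix its random choices so that it succeeds for at least two thirds of the strings $s$, against the following oracle.

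Let $E_i$ be the path which enters $t$ from $v_{i-1}$. The oracle returns the shortest path of least index. For a query $w$ define its *guess* $g\in\{0,1\}^n$ by letting $(i,g_i)$ be the lighter of $(i,0)$ and $(i,1)$, with $g_i=0$ in case of a tie. If $i$ is the first place where $g$ and $s$ differ, then $w(E_i)\le w(E_j)$ for all $j>i$. So the answer depends only on $w$ and $s[i]$.

It follows that all answers in a round are determined by the longest prefix of $s$ which is a prefix of one of the guesses. There are at most $nQ+1$ possibilities for it. Hence the number of guesses made in all runs together is at most

$$Q\sum_{i<r}(nQ+1)^i<(nQ+1)^r/n. \tag{1}$$

Call $s$ *exposed* if some guess in its run begins with $s[n-1]$. If $s$ is not exposed, changing $s_n$ does not change the run. So the algorithm fails on at least half of the unexposed strings, and at least $2^n/3$ strings must be exposed. Each guess exposes at most two strings. By (1) we get $(nQ+1)^r\geq n2^n/6\geq2^n$. ∎

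## 3. A partition hidden by a key

We first describe the idea of the main construction. A key $s$ determines a sequence of pairs of blocks in a ground set, the $i$-th pair depending only on $s[i]$. Every set with less than half of the elements will be independent. A set with exactly half of them must contain more than its share of one block in each pair, and less of the other. The required imbalance decreases with $i$.

Such a set is correlated with the blocks, so the key can be decoded from it. This gives the independence test. If a weight function is not correlated with the late pairs, then among these only the first one matters, because it demands the largest imbalance. The very last pairs can then carry a satisfiability problem without affecting the fractional chromatic number.

We turn to the exact definitions. Let $k$ and $m$ be positive integers; in this chapter and the next, "polynomial" means polynomial in $k$, $m$ and the length of the weights. Let $M$ be the least power of 2 with $M\geq k+m$, and put

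$$\eta=\frac1{8M},\qquad L=\eta^{-2}=64M^2,\qquad q=L^5. \tag{1}$$

Let $F$ and $F'$ be the fields with $L$ and $q$ elements. Identify $F'$ with $F^5$ as a vector space, and write $\beta\cdot c\in F$ for the standard scalar product. Set

$$U=F'\times F'\times F,\qquad V=U\times\{0,1\}, \tag{2}$$

and fix an ordering of $U$. For a polynomial $\pi$ over $F'$ let

$$G(\pi)=\{(\xi,\beta,\beta\cdot\pi(\xi))\mid\xi,\beta\in F'\}. \tag{3}$$

This subset of $U$ has $q^2$ elements. Distinct polynomials of degree at most $2M$ agree at no more than $2M$ points, so for them

$$|G(\pi)\cap G(\pi')|\le2Mq+q^2/L\le2q^2/L. \tag{4}$$

A *key* is a string $s\in\{0,1\}^k$. For $1\le i\le k+m$ and $b\in\{0,1\}$ put

$$\pi_{i,b}(\xi)=\xi^{i+1}+\sum_{h=1}^{\min(i,k)}s_h\xi^h+b. \tag{5}$$

These are at most $2M$ distinct polynomials of degree at most $2M$. Going through the pairs $(i,b)$ in lexicographic order, let $U_{i,b}$ consist of the first $(1-\eta/2)q^2$ elements of $G(\pi_{i,b})$ which have not been used before. This is possible, since by (4) at most $4Mq^2/L=\eta q^2/2$ of its elements have been used.

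The *blocks* of the key are the sets $A_{i,b}=U_{i,b}\times\{0,1\}$ and the remainder $A_0$ of $V$. Each $A_{i,b}$ has

$$a=(2-\eta)q^2 \tag{6}$$

elements. The blocks can be constructed from $s$ in polynomial time. For $i\le k$ the first $i$ pairs depend only on $s[i]$.

A block $A$ is *typical* for a set $Z\subseteq V$ if

$$\left|\frac{|Z\cap A|}{|A|}-\frac{|Z|}{|V|}\right|\le\eta. \tag{7}$$

Removing a fraction $\theta$ of the domain changes the average of a $[0,1]$-valued function by at most $\theta$. As $|V\setminus A_0|/|V|\le2M/L\le\eta$, the block $A_0$ is typical for every $Z$.

We need the list-decoding theorem of Guruswami and Sudan [1999]: given at most $N$ distinct points of $F'\times F'$, the polynomials of degree at most $d$ whose graphs contain more than $\sqrt{dN}$ of them can be listed in time polynomial in $N$, $d$ and $q$.

**(3.1) Lemma.** *Given $Z\subseteq V$, one can compute in polynomial time a set $\Gamma(Z)$ of strings of length at most $k$ with the following property. For every key $s$, if its block $A_{i,b}$ is not typical for $Z$, then $s[\min(i,k)]\in\Gamma(Z)$.*

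**Proof.** For $u\in U$ let $f(u)=\frac12|Z\cap(\{u\}\times\{0,1\})|$. For $\xi,c\in F'$ put

$$\Delta(\xi,c)=\frac1q\sum_{\beta}f(\xi,\beta,\beta\cdot c)-\frac1{qL}\sum_{\beta,\omega}f(\xi,\beta,\omega). \tag{8}$$

This is the inner product, for the uniform probability measure on $F'\times F$, of $f(\xi,\cdot,\cdot)$ with the function $g_c$ which is $L-1$ where $\omega=\beta\cdot c$ and $-1$ elsewhere. We have

$$\langle g_c,g_{c'}\rangle=L\Pr_\beta[\beta\cdot(c-c')=0]-1, \tag{9}$$

which is $L-1$ for $c=c'$ and $0$ otherwise. By Bessel's inequality, $\sum_c\Delta(\xi,c)^2\le L$ for each $\xi$. Mark the points $(\xi,c)$ with $|\Delta(\xi,c)|>\eta/4$. There are at most $N=16L^2q$ of them.

List the polynomials of degree at most $2M$ passing through more than $\eta q/4$ marked points. The list-decoding theorem applies, because $q\geq512ML^3$ gives

$$(\eta q/4)^2=\frac{q^2}{16L}\geq32ML^2q=2MN. \tag{10}$$

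From each listed polynomial of the form (5), read off $i$ and the string $s_1\dots s_{\min(i,k)}$, and put this string into $\Gamma(Z)$.

Suppose that $A_{i,b}$ is not typical. Then the averages of $f$ over $U_{i,b}$ and over $U$ differ by more than $\eta$. So the averages over $G(\pi_{i,b})$ and over $U$ differ by more than $\eta/2$. The latter difference is the average of $\Delta(\xi,\pi_{i,b}(\xi))$ over $\xi$. Since $|\Delta|\le1$, more than $\eta q/4$ of the points $(\xi,\pi_{i,b}(\xi))$ are marked. Hence $\pi_{i,b}$ is listed. ∎

The *level sets* of $w\in\mathbf Q_+^V$ are the non-empty sets $\{v\mid w(v)\geq\theta\}$; there are at most $|V|$ of them. Let $\Gamma(w)$ consist of the empty string and the members of $\Gamma(Z)$ for all level sets $Z$. It is computable in polynomial time without the key. The *depth* of $w$ with respect to $s$ is the length of the longest prefix of $s$ in $\Gamma(w)$. By the lemma:

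(11) If $w$ has depth $j<k$, then $A_0$ and all blocks $A_{i,b}$ with $i>j$ are typical for all level sets of $w$.

## 4. Independence systems with a key

Put $r=|V|/2$ and $D=a/(2M)=4\eta a$. Note that $D$ is an integer and $D\ge2$. For $e\in\{0,1\}^m$ define

$$d_i=(k+1-i)D\quad(1\le i\le k),\qquad d_{k+i}=e_i\quad(1\le i\le m). \tag{1}$$

Then $0\le d_i\le a/2$. A set $X\subseteq V$ *fits* $(s,e)$ if $|X|=r$ and

$$|X\cap A_{i,0}|=\frac a2+d_i,\qquad|X\cap A_{i,1}|=\frac a2-d_i \tag{2}$$

for $i=1,\dots,k+m$. Such a set contains exactly half of $A_0$.

Let $Y\subseteq\{0,1\}^m$ be non-empty. The system $\mathcal I(s,Y)$ consists of all sets with fewer than $r$ elements and all sets which fit $(s,e)$ for some $e\in Y$. For $1\le h\le k$, the system $\mathcal J(s[h])$ consists of all sets with fewer than $r$ elements and all $r$-element sets satisfying (2) for $i\le h$. Both are independence systems, and $\mathcal I(s,Y)\subseteq\mathcal J(s[h])$. The second depends neither on $Y$ nor on the rest of the key.

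**(4.1) Lemma.** *If $X$ fits $(s,e)$, then $s\in\Gamma(X)$.*

**Proof.** The set $X$ has density $1/2$ in $V$ and density $1/2+4\eta$ in $A_{k,0}$. Apply Lemma (3.1). ∎

The next lemma is the main step. It gives an exact equality, so it applies to queries of arbitrary precision.

**(4.2) Lemma.** *If $w$ has depth $j<k$, then $\gamma_w^*(\mathcal I(s,Y))=\gamma_w^*(\mathcal J(s[j+1]))$.*

**Proof.** Write $\mathcal I$ and $\mathcal J$ for the two systems. Since $\mathcal I\subseteq\mathcal J$, it suffices to show that every positive multiple $x$ of $w$ in $P(\mathcal J)$ lies in $P(\mathcal I)$. The convex hull of the sets with fewer than $r$ elements is

$$R=\{z\in[0,1]^V\mid z(V)\le r-1\}. \tag{3}$$

So $x=ty+(1-t)z$, where $0\le t\le1$, $z\in R$, and $y$ is a convex combination of $r$-element members of $\mathcal J$. If $t=0$ we are done. Otherwise put

$$l(v)=\max\Big\{0,\frac{x(v)-1+t}{t}\Big\},\qquad u(v)=\min\Big\{1,\frac{x(v)}t\Big\}. \tag{4}$$

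Then $0\le l\le y\le u\le1$.

Fix any $e\in Y$. We look for a vector $y'$ with $l\le y'\le u$ whose sum on every block equals the number of elements that a set fitting $(s,e)$ has there. Such a vector is a convex combination of sets fitting $(s,e)$, since the blocks are disjoint and the prescribed sums are integers. Moreover $0\le x-ty'\le1-t$ by (4), and

$$(x-ty')(V)=x(V)-tr=(1-t)z(V)\le(1-t)(r-1). \tag{5}$$

Thus $x-ty'\in(1-t)R$, which gives $x\in P(\mathcal I)$.

On the first $j+1$ pairs of blocks take $y'=y$. For the other blocks, observe that $l(v)$ and $u(v)$ are non-decreasing functions of $w(v)$ with values in $[0,1]$. So each of $l,u$ is a nonnegative combination of incidence vectors of level sets of $w$, with coefficients adding up to at most 1. By (11) of Chapter 3, its average on $A_0$, or on any $A_{i,b}$ with $i>j$, is within $\eta$ of its average on $V$. Hence its averages on any two of these blocks differ by at most $2\eta$.

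Now $u\ge y$ has average at least $1/2+d_{j+1}/a$ on $A_{j+1,0}$, and $l\le y$ has average at most $1/2-d_{j+1}/a$ on $A_{j+1,1}$. Therefore, if $A$ is $A_0$ or a block $A_{i,b}$ with $i>j+1$,

$$\frac{l(A)}{|A|}\le\frac12-\frac{d_{j+1}-D/2}{a},\qquad\frac{u(A)}{|A|}\geq\frac12+\frac{d_{j+1}-D/2}{a}. \tag{6}$$

As $j+1\le k$ and $D\geq2$, formula (1) gives $0\le d_i\le d_{j+1}-D/2$ for all $i>j+1$. So the sum prescribed for $A$ lies between $l(A)$ and $u(A)$. A suitable convex combination of $l$ and $u$ defines $y'$ on $A$. ∎

We now make $Y$ visible to the unweighted independence number. Replace every element of $U\times\{0\}$ by $r$ copies, and every element of $U\times\{1\}$ by $r+1$ copies. Call a set of copies independent if the set of their originals belongs to $\mathcal I(s,Y)$. Denote this system by $\widehat{\mathcal I}(s,Y)$. Its ground set depends only on $k$ and $m$, and so does the number

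$$\alpha_0=r^2+r-Dk(k+1)/2. \tag{7}$$

**(4.3) Lemma.** $\alpha(\widehat{\mathcal I}(s,Y))=\alpha_0-\min\{e_1+\dots+e_m\mid e\in Y\}$.

**Proof.** A set $X\subseteq V$ has $r|X|+|X\cap(U\times\{1\})|$ copies. If $|X|<r$ this is less than $r^2$, so the maximum is attained with $|X|=r$. The set $U\times\{1\}$ has $r$ elements and contains half of each block. A set fitting $(s,e)$ must miss $d_i$ of these elements in $A_{i,1}$ for each $i$, and it need miss no others. So the maximum for a given $e$ is $r^2+r-\sum_id_i$. ∎

Finally we fix a way of answering queries about $\widehat{\mathcal I}(s,Y)$. Given weights $\widehat w$ on the copies, let $w(v)$ be the largest weight of a copy of $v$. By the depth of the query we mean the depth $j$ of $w$. Apply algorithm (4) of Chapter 1 to $w$, using the system $\mathcal J(s[j+1])$ if $j<k$, and $\mathcal I(s,Y)$ if $j=k$. Move the entry at $v$ of the resulting fractional clique to the first heaviest copy of $v$, and put 0 on the other copies. This vector, together with its weight, is the *standard answer*.

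**(4.4) Lemma.** *The standard answer is a correct answer of a clique oracle. If $j<k$, it can be computed in polynomial time from the query and $s[j+1]$. If $j=k$, it can be computed from the query, $s$ and a list of $Y$, in time $|Y|$ times a polynomial.*

**Proof.** A fractional clique of $\mathcal J(s[j+1])$ is also one of $\mathcal I(s,Y)$. So by Lemma (4.2) we obtain in both cases an optimal fractional clique of $\mathcal I(s,Y)$. After the move it is a fractional clique of $\widehat{\mathcal I}(s,Y)$ of the same weight. It is optimal, because replacing each set in a fractional colouring for $w$ by the set of all its copies covers $\widehat w$.

For the running time we need a maximum weight independent set. One candidate is formed by the $r-1$ heaviest elements. In $\mathcal I(s,Y)$ there is one more candidate for each $e\in Y$, namely the prescribed number of heaviest elements from every block. In $\mathcal J(s[j+1])$ there is just one more, obtained by treating the complement of the first $j+1$ pairs as a single block. ∎

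## 5. Turing reductions as instances of the equivalence

Our first application needs no hypothesis, but the independence test is allowed to use an oracle. It shows that the reduction from the independence number to fractional colouring can require as many rounds as any Turing reduction.

**(5.1) Theorem.** *Let the language $A$ be polynomially Turing reducible to the language $B$. Then there is a class of independence systems such that $A$ is many-one reducible to its independence number problem, while its independence test and a clique oracle can be computed in polynomial time with one round of queries to $B$.*

**Proof.** We may assume that on input $x$ the reduction asks exactly $k\geq1$ questions, where $k$ is a polynomial in the length of $x$. Let $s$ be the string of correct answers. Take $m=1$, and let $Y=\{0\}$ if $x\in A$ and $Y=\{1\}$ otherwise. The member with code $x$ is $\widehat{\mathcal I}(s,Y)$. By Lemma (4.3), its independence number is at least $\alpha_0$ if and only if $x\in A$.

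To answer a query, compute $\Gamma(w)$. For each $\tau\in\Gamma(w)$ run the reduction with the bits of $\tau$ as answers, and record its first $\min(|\tau|+1,k)$ questions. Ask all recorded questions in one round. The replies show which strings $\tau$ are prefixes of $s$, and give the next bit of $s$ after each proper prefix among them. So we learn the depth $j$, and $s[j+1]$ if $j<k$. If $j=k$ we learn $s$, and hence $Y$. Now apply Lemma (4.4). Finally, a set is independent if and only if $\gamma_w^*\le1$ for its incidence vector $w$. ∎

Ladner, Lynch and Selman [1975] constructed decidable languages $A$ and $B$ such that $A$ is polynomially Turing reducible, but not truth-table reducible, to $B$. For the corresponding class there is therefore, unconditionally, no polynomial one-round reduction from the independence number to fractional colouring.

## 6. Fractional colouring can be NP-hard without being NP-complete

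Now we are able to prove the main theorem.

**Proof of Theorem (1.1).** Take $\sigma_n$ and $\varepsilon$ from (H), and fix an integer $C>1/\varepsilon$. Let $s=\sigma_1\sigma_2\sigma_3\dots$ be the infinite concatenation.

The codes of our class are Boolean formulas. Let $\varphi$ have $\nu\geq1$ variables. Its key is

$$s[k]=\sigma_1\sigma_2\dots\sigma_{\nu^C},\qquad k=p(1)+\dots+p(\nu^C). \tag{1}$$

Put $m=2\nu+1$. Let $Y_\varphi$ consist of the $2^\nu$ strings

$$(\zeta_1,\dots,\zeta_\nu,\ 1-\zeta_1,\dots,1-\zeta_\nu,\ b),\qquad\zeta\in\{0,1\}^\nu, \tag{2}$$

where $b=0$ if $\zeta$ satisfies $\varphi$, and $b=1$ otherwise. The member with code $\varphi$ is $\widehat{\mathcal I}(s[k],Y_\varphi)$.

(I) *The class is recognizable.* Given a set of copies, let $X$ be the set of their originals. Only the case $|X|=r$ needs attention. Compute $\Gamma(X)$ and use $\Pi$ to test whether one of its strings is the key (1). If none is, then $X$ is dependent by Lemma (4.1). Otherwise we have found the key and can construct the blocks. The intersections of $X$ with the blocks determine the only $e$, if there is one, such that $X$ fits $(s[k],e)$. We test whether $e\in Y_\varphi$ by evaluating $\varphi$ once.

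(II) *Proof of (i).* A string (2) has $\nu+b$ ones. By Lemma (4.3), the formula $\varphi$ is satisfiable if and only if the independence number is at least $\alpha_0-\nu$. This threshold is computable in polynomial time without the key. So the independence number problem is NP-complete, and the rest of (i) follows from Chapter 1.

(III) *Proof of (ii).* By the Cook–Levin theorem there is a constant $c$ with the following property. For $n\geq2$ and $1\le i\le p(n)$ one can construct in polynomial time a formula $\psi_{n,i}$, of length at most $n^c$, which is satisfiable if and only if the $i$-th bit of $\sigma_n$ is 1. Put $\delta=\varepsilon/(4c)$, and suppose that an algorithm as in (ii) exists. It is correct, in particular, when it receives the standard answers. We shall compute $\sigma_n$ without any oracle.

Run the algorithm on all the formulas $\psi_{n,i}$ side by side. With the standard answers this joint run prints $\sigma_n$. It takes $O(n^{c\delta})$ rounds, and its time is at most some $T=2^{O(n^{c\delta})}$.

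Consider one round. Its queries may concern any formulas, but their total length is at most $T$. Compute $\Gamma(w)$ for every query, and let $\mathcal T$ be the set of all prefixes of all strings obtained, including the empty string. This takes time $T^{O(1)}$. Let $\rho$ be the shortest prefix of $s$ which is not in $\mathcal T$. It arises by appending one bit to a member of $\mathcal T$, so it is one of at most $2|\mathcal T|=T^{O(1)}$ known candidates.

Suppose that we are told $\rho$. The prefixes of $s$ in $\mathcal T$ are exactly the proper prefixes of $\rho$. All keys are prefixes of the same sequence $s$. So for every query of the round we can read off its depth $j$ and the string $s[j+1]$. Let the query concern a formula $\varphi$ with $\nu$ variables and key length $k$. There are three cases.

(a) If $j<k$, we compute the standard answer in time $T^{O(1)}$ by Lemma (4.4).

(b) If $j=k$ and $\nu^C<n$, we know the key and can list $Y_\varphi$. By Lemma (4.4) we compute the standard answer in time $2^{n^{1/C}}T^{O(1)}$.

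(c) If $j=k$ and $\nu^C\geq n$, we know the key, and by (1) it contains $\sigma_n$. We print this part of it and stop the run.

As we are not told $\rho$, we try all candidates in every round, treating each as if it were correct. The computations above make sense for any supposed key. A branch is abandoned when the simulated run exceeds its bound on time or on rounds. Every string printed on a branch is tested with $\Pi$. The branch on which all choices are correct prints $\sigma_n$, and by uniqueness no other string passes the test.

The search has depth $O(n^{c\delta})$, with $T^{O(1)}$ choices at each level. Its total time is therefore

$$2^{O(n^{2c\delta})}\cdot2^{n^{1/C}}=2^{O(n^{\varepsilon/2})+n^{1/C}}=O(2^{n^\varepsilon}). \tag{3}$$

This contradicts (H) and proves (ii). A polynomial truth-table reduction from satisfiability to the fractional colouring problem would be an algorithm as in (ii) with one round, so the last assertion follows as well. ∎

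The systems constructed here have large minimal dependent sets. We do not know whether Theorem (1.1) holds for the independent sets of a class of graphs, nor whether (H) can be weakened to $\mathrm P\neq\mathrm{NP}$ in its last assertion.
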